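# Bidding Against the Log-Concave MLE Is Instance Optimal in Contextual First Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated first price auctions in which the highest competing bid is $m_t=\alpha_0\cdot x_t+z_t$ and is revealed after each round. The vector $\alpha_0\in\mathbb R^d$ and the log-concave density $f$ of $z_t$ are unknown. Badanidiyuru, Feng and Guruganesh proposed bidding greedily against the log-concave maximum likelihood estimator (MLE) of $f$, and gave a regret bound of $\widetilde O(\sqrt{dT})$. We ask whether an algorithm tailored to a particular noise density can do substantially better than this estimator. It cannot. For every log-concave $f$, context distribution and value function, a greedy bidder using the MLE attains the local minimax regret around $f$, up to logarithmic factors and an additive $\widetilde O(d)$. Its regret is $\widetilde O(d+T^{1/3})$ in general, $\widetilde O(d+T^{1/5})$ for Gaussian or logistic noise, and $\widetilde O(d)$ for Laplace noise with diffuse values. Our main tool is a Marshall-type inequality for the log-concave MLE. It also gives a Dvoretzky–Kiefer–Wolfowitz inequality for this estimator, with absolute constants, over all log-concave densities.

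## 1 Introduction

A bidder in a first price auction weighs her margin against her chance of winning. Her best bid depends on the *density* of the highest competing bid near that bid. The difficulty of learning it therefore depends on the local shape of the density, which she does not know.

Badanidiyuru, Feng and Guruganesh [2] model the highest competing bid as a linear function of a public context plus log-concave noise. When the noise is unknown, they fit the log-concave MLE [7] to residuals and bid as if the fit were correct. Their analysis compares the fitted distribution function with the truth and gives regret $\widetilde O(\sqrt{dT})$. It leaves unexamined what the shape constraint buys. The MLE has no bandwidth, ignores the bidder's objective, and supplies one fit for all her values. *Is there a log-concave density near which a purpose-built algorithm bids substantially better?*

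**Main Contributions.** First, we prove two convergence theorems for the MLE. Its distribution function $\hat F$, computed from $n$ samples of any log-concave distribution $F$, satisfies
$$\mathbb P\big(\|\hat F-F\|_\infty>y\big)\le 8e^{-ny^2/1728}$$
(Theorem 3.1). Moreover, up to logarithmic factors, the MLE obeys the same error bound as the empirical distribution on every interval, however short (Theorem 3.3).

Second, we answer the question in the negative. We compare the greedy bidder with the best policy that knows $\alpha_0$ and is told that the noise density lies in a shrinking neighborhood of $f$. The greedy bidder matches this benchmark up to logarithmic factors and an additive $\widetilde O(d)$ (Theorem 4.1). We assume no smoothness, no bounds on $f$, and no eigenvalue condition. To reach this generality we change the estimator of $\alpha_0$ and trim the extreme residuals.

The link between the two contributions is a lower bound (Theorem 5.1). It turns the mistakes of the fitted density into nearby instances on which every policy makes comparable mistakes.

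**Related Work.** For arbitrary i.i.d. competing bids, the optimal regret is $\widetilde\Theta(\sqrt T)$ [11]. Recent work treats the linear model with budgets, unknown values or one-sided feedback [10, 12]. Without contexts, regret near $T^{1/3}$ is known for locally quadratic utilities [1], and the corresponding sample complexity is known for monotone hazard rate pricing [13]. Logarithmic regret is known on a finite bid grid [15]. We know of no earlier bidding guarantee that adapts to every log-concave density.

Marshall [18] showed that the MLE of a decreasing density is never worse than the empirical distribution in Kolmogorov distance. Dümbgen, Rufibach and Wellner [8] gave an analogue for convex densities, and we follow their strategy of arguing between consecutive knots. For the log-concave MLE, Dümbgen and Rufibach [7] observed this behavior in simulations and obtained the rate $n^{-1/2}$ on compact intervals under smoothness and curvature conditions. The closest result is that of Kim, Guntuboyina and Samworth [14, Lemma 2]. It covers densities that are an exponential times a concave function, with a factor depending on the range of the data. For general $f$, the best established rate we know is the $n^{-2/5}$ implied by Hellinger bounds; see the survey [20] and the remark in Section 3. Pointwise limits and tails are studied in [3, 19].

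Benchmarks defined at an individual convex function, and their analysis by local perturbations, are due to Cai and Low [5]. Interval probabilities are combined with log-concavity in [21]. Log-concave fits to regression residuals appear in [9]. Our estimator of $\alpha_0$ minimizes a distance from independence, following Manski [17]. Comparing square roots of counts in order to adapt to unknown noise is in the spirit of Compton and Valiant [6].

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The notation $\widetilde O$ hides powers of $\log T$, where $T\ge3$. Log-concave functions are taken to be upper semicontinuous.

### 2.1 The Auction Model

At time $t$ the learner sees a context $x_t\in\mathbb R^d$ and her value $\beta_0(x_t)$, and bids $b_t\in\mathbb R$. She earns $\beta_0(x_t)-b_t$ if $b_t\ge m_t=\alpha_0\cdot x_t+z_t$, and zero otherwise. She then sees $m_t$. The contexts are i.i.d. from an unknown distribution $\mathcal D$. The $z_t$ are i.i.d. and independent of the contexts, with unknown law $P$, distribution function $F$ and density $f=e^\phi$.

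**Regret.** We measure values and bids relative to $\alpha_0\cdot x$. Put $v(x)=\beta_0(x)-\alpha_0\cdot x$ and
$$u(b;v)=(v-b)F(b),\qquad r(b;v)=\max_{b'}u(b';v)-u(b;v).$$
The regret is $R(T)=\mathbb E\sum_{t\le T}r(b_t-\alpha_0\cdot x_t;v(x_t))$.

### 2.2 Technical Assumptions

**Assumption 2.1.** The density $f$ is log-concave, $\mathbb E|z_t|\le1$, and $|v(x)|\le1$ for all $x$.

The two bounds fix the unit of money, and our algorithm does not use them.

### 2.3 Clairvoyant Bids and the Local Benchmark

If $F(v)>0$, let $b_f(v)$ maximize $u(\cdot;v)$. If $F(v)=0$, put $b_f(v)=v$.

**Proposition 2.2.** *For log-concave $f$, the function $u(\cdot;v)$ is unimodal, and both $b_f(v)$ and $v-b_f(v)$ are nondecreasing. If $F(v)>0$, write*
$$b^*=b_f(v),\qquad q=F(b^*),\qquad M=v-b^*.$$
*Then $F(b^*+yM)\le qe^y$ for all $y\in\mathbb R$. If also $\mathbb E|z_t|\le 1$ and $|v|\le1$, then $M\le8$.*

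*Proof.* The function $\log(v-b)+\log F(b)$ is strictly concave where it is finite. Optimality says that $1/M$ is a supergradient of $\log F$ at $b^*$, which gives the inequality. Supergradients are monotone, so $b^*$ and $M$ increase together, and their sum is $v$. If $b^*\ge-4$, then $M\le5$. Otherwise concavity gives $F(4)\le e^{8/M}F(-4)$, while Markov's inequality gives $F(4)\ge3F(-4)$. Hence $M\le 8$. ∎

If bids must be nonnegative, they can be clipped at zero. By unimodality, the regret against the best nonnegative bid is then at most $R(T)$, so our upper bounds still apply.

**Definition 2.3 (Local minimax regret).** An *$N$-dent* of $f$ is a log-concave function $f_1\le f$ with $\int(\sqrt f-\sqrt{f_1})^2\le1/N$. Let $\mathcal B_N(f)$ consist of the densities proportional to $\min_j f_j$, where the $f_j$ are finitely many $N$-dents that differ from $f$ on disjoint sets. Define
$$R^*_N(f)=\inf_\pi\ \sup_{g\in\mathcal B_N(f)}\big(\text{regret of }\pi\text{ over }N\text{ rounds with noise density }g\big).$$
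The policy $\pi$ may depend on $f,\alpha_0,\beta_0,\mathcal D$ and $N$.

Thus $\pi$ knows the entire instance, apart from local changes that are each at or below the detection threshold of $N$ samples.

## 3 Uniform Convergence of the Log-Concave MLE

Let $Q$ be the empirical measure of $n\ge2$ distinct points. The MLE $\hat f$ maximizes $\int\log g\,dQ$ over log-concave densities $g$. Write $\hat P$ and $\hat F$ for its law and distribution function.

The MLE preserves the sample mean, so one distant observation can move it far. A deterministic inequality of Marshall's type must therefore weight the tails. A logarithmic weight suffices.

**Theorem 3.1.** *Let $f$ be log-concave, and suppose $0<F<1$ at all the data points. With suprema over intervals $I$,*
$$\sup(\hat F-F)\le3\sup_I\int_I\log\frac eF\,d(Q-P),\qquad \sup(F-\hat F)\le3\sup_I\int_I\log\frac e{1-F}\,d(Q-P).$$
*If the points are i.i.d. from $f$, then $\mathbb P(\|\hat F-F\|_\infty>y)\le8e^{-ny^2/1728}$ for all $y>0$.*

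Bidding requires greater accuracy on short intervals.

**Definition 3.2.** A measure $Q$ is *$(\epsilon,\tau)$-close* to $P$ if $|Q(I)-P(I)|\le\epsilon\sqrt{P(I)}+\tau$ for every interval $I$.

**Theorem 3.3.** *Let $f$ be log-concave and $L\ge1$. Suppose that $Q$ is $(\epsilon,\tau)$-close to $P$, and that $e^{-L}\le F\le1-e^{-L}$ at all the data points. Then $\hat P$ is $(C\epsilon,CL\tau)$-close to $P$.*

*Proof Sketch.* Between consecutive knots of $\log\hat f$, the ratio $\hat f/f$ is convex. Any excess mass is therefore concentrated next to the knots. We bound it by testing the optimality conditions of the MLE against $-\log F$. This test function is convex, and its distribution under $P$ does not depend on $f$. A reverse Hölder inequality then bounds the missing mass. Both theorems are proved in Appendix B. ∎

**Remark.** Theorem 4.2 of [2] states an $n^{-1/2}$ bound for a capped version of the MLE, with a constant depending on upper and lower bounds for $f$. Its proof applies Lemma A.1(c) at every observation, whereas [7] establishes that inequality only at the knots. We do not rely on that theorem.

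## 4 Greedy Bidding with Full Information Feedback

**Estimation of $\alpha_0$.** At the true parameter, the residuals are independent of the contexts. For the empirical measure $\mathbb P_n$ of $n$ pairs $(x,m)$, define
$$\mathcal L(\alpha)=\sup_{I,S}\Big|\sqrt{\mathbb P_n(m-\alpha\cdot x\in I,\ x\in S)}-\sqrt{\mathbb P_n(m-\alpha\cdot x\in I)\,\mathbb P_n(x\in S)}\Big|.$$
Here $I$ ranges over half-lines and $S$ over halfspaces. The function $\mathcal L$ takes finitely many values, so it has a minimizer.

**Algorithm.** Let $J=\lceil C_0d\log^2T\rceil$ for a sufficiently large absolute constant $C_0$. Episode $s=1,2,\dots$ has $2^s$ rounds. Put $n=2^{s-2}$. If $n<4J$, bid $\beta_0(x_t)$ throughout the episode. Otherwise:

1. Compute a minimizer $\hat\alpha$ of $\mathcal L$ from the first $n$ rounds of episode $s-1$.
2. Form the residuals $m_t-\hat\alpha\cdot x_t$ of its other $n$ rounds, and discard the $J$ smallest and the $J$ largest.
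3. Let $\hat f$ be the log-concave MLE of the remaining residuals.
4. Throughout episode $s$, bid $b_t=\hat\alpha\cdot x_t+b_{\hat f}\big(\beta_0(x_t)-\hat\alpha\cdot x_t\big)$.

**Regret Analysis.** The following is our main result. The proofs for this section are in Appendix C.

**Theorem 4.1.** *Under Assumption 2.1, the algorithm satisfies*
$$R(T)\le C\log^3T\cdot\max_{N\le T}R^*_N(f)+Cd\log^4T .$$

*Proof Sketch.* After centering, the error in $\hat\alpha$ changes the distribution function of the residuals by only $\widetilde O(d/n)$. It therefore enters the parameter $\tau$ of Definition 3.2 and leaves $\epsilon$ free of $d$. Theorem 3.3 preserves this separation. Theorem 5.1 below charges the effect of $\epsilon$ to the benchmark, while $\tau$ costs $O(\tau)$ per round. ∎

**Corollary 4.2.** *Under Assumption 2.1, the same algorithm has the following guarantees.*

1. *For every $f$, $R(T)=\widetilde O(d+T^{1/3})$.*
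2. *If $f>0$ and $|\phi''|\le\Gamma$ on $\mathbb R$, then $R(T)=\widetilde O(d+\Gamma^{2/5}T^{1/5})$.*
3. *If $f$ is a Laplace density and $v(x)$ has a bounded density, then $R(T)=\widetilde O(d)$.*

*The constants are absolute in parts 1 and 2. In part 3 they depend on $f$ and on the density bound.*

## 5 Lower Bound

We show that the loss of any accurate log-concave fit gives a lower bound for all policies.

**Theorem 5.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose Assumption 2.1 holds. Let $\hat f$ be a log-concave density whose law is $(\epsilon,\tau)$-close to $P$, where $0<\epsilon^2\le\min\{\tau,c_0\}$. Then, for $N=\lfloor c_0/\epsilon^2\rfloor$,*
$$R^*_N(f)\ \ge\ \frac{cN}{\log(2/\epsilon)}\Big(\mathbb E_x\,r\big(b_{\hat f}(v(x));v(x)\big)-C\tau\Big).$$

The idea is that a costly mistake at value $v$ forces $\phi$ to bend near $b_f(v)$, or the support to end there. Either feature leaves room for a dent that makes a lower bid preferable. Assouad's method combines the dents for different values. The proof is in Appendix D.

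**Remark.** If $v(x)$ is constant, the proof uses a single dent and loses no logarithm. The bound then holds even for a policy that is told the noise density is one of two candidates.

## 6 Future Work

Step 3 of the algorithm is a convex program, but we do not know how to carry out Step 1 in time polynomial in $d$. An efficient replacement that works for all log-concave noise would be useful. We have not optimized the logarithms in Theorem 4.1 or the constants in Theorem 3.1. It would also be interesting to obtain an instance-optimal guarantee when $m_t$ is revealed only after a loss.

# Appendix

## A Technical Lemmas from the Literature

**Lemma A.1** ([7], Theorems 2.1 and 2.4, Corollary 2.5). *Let $G$ be the distribution function of $Q$.*

*(a) The MLE exists and is unique. It vanishes outside the range of the data, and $\log\hat f$ is continuous and piecewise linear on that range. Call the two endpoints and the points where the slope changes its knots.*

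*(b) $\int_{-\infty}^y\hat F\le\int_{-\infty}^yG$ for all $y$, with equality at the knots.*

*(c) $G(a-)\le\hat F(a)\le G(a)$ at each knot $a$.*

**Lemma A.2** (Relative deviations; [4], Theorem 5.1, with Sauer's lemma). *Let $\mathbb P_n$ be the empirical measure of $n$ i.i.d. draws from $\mathbb P$. With probability at least $1-\delta$, every set $E$ in a given class of VC dimension $V$ satisfies*
$$\big|\sqrt{\mathbb P_n(E)}-\sqrt{\mathbb P(E)}\big|\le C\sqrt{\big(V\log(2n)+\log(2/\delta)\big)/n}.$$

**Lemma A.3** ([16], Lemma 5.5). *A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.*

## B Omitted Proofs from Section 3

Let $a<b$ be consecutive knots. The interval $[a,b]$ lies in the interior of the support of $f$. On it, the ratio $\hat f/f$ is the exponential of a convex function, so it is convex and continuous. Let $z^\circ$ be a minimizer of this ratio on $[a,b]$.

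**Lemma B.1.** *Let $a<y\le z^\circ$. Put $g(z)=\log(F(y)/F(z))$ and $\lambda=g(a)$. Then*
$$(\hat P-P)[a,y]\le\frac{2+\lambda}{\lambda}\Big(\int_{[a,y]}g\,d(Q-P)\Big)_+ .$$

*Proof.* For $s\in(a,y]$, parts (b) and (c) of Lemma A.1 give
$$\int_a^s(s-z)\,d\hat P=\int_a^s\big(\hat F(z)-\hat F(a)\big)dz\le\int_a^s\big(G(z)-G(a-)\big)dz=\int_{[a,s]}(s-z)\,dQ .$$
Since $F$ is log-concave, $g$ is convex. It is also decreasing, with $g(y)=0$. On $[a,y]$ it is therefore a nonnegative mixture of the functions $(s-z)_+$ with $s\in(a,y]$. Hence $\int_a^yg\,d\hat P\le\int_{[a,y]}g\,dQ$.

Both $g$ and $\hat f/f$ are nonincreasing on $[a,y]$. Chebyshev's association inequality gives
$$\int_a^yg\,d(\hat P-P)=\int_a^y g\,(\hat f/f-1)\,dP\ge\bar g\cdot(\hat P-P)[a,y],$$
where $\bar g$ is the $P$-average of $g$ on $[a,y]$. Substituting $p=F(z)$ shows that
$$\bar g=1-\frac{\lambda}{e^\lambda-1}\ge\frac{\lambda}{2+\lambda}.\qquad∎$$

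### B.1 Proof of Theorem 3.1

Put $W=\log(e/F)$ and $A=\sup_I\int_IW\,d(Q-P)\ge0$. Suppose $\psi\ge0$ is monotone on an interval and zero elsewhere. Integrating over its level sets gives
$$\int\psi W\,d(Q-P)\le A\sup\psi .$$
Taking $\psi=1/W$ on a left half-line shows that $G-F\le A$. Hence $\hat F-F\le A$ at the knots and outside the range of the data.

Next take $\psi=g/W=1-W(y)/W$ on $[a,y]$, in the notation of Lemma B.1. This function is decreasing and at most $\lambda/(1+\lambda)$. The lemma gives $(\hat P-P)[a,y]\le2A$, so $\hat F-F\le3A$ on $[a,z^\circ]$.

On $[z^\circ,b]$, the derivative $\hat f-f$ can change sign only from negative to positive. The maximum of $\hat F-F$ there is thus attained at an endpoint. This proves the first inequality, and reflection gives the second.

For i.i.d. data, the variables $W_i=W(z_i)$ are distributed as $1+\mathrm{Exp}(1)$. Thus $\mathbb EW_i^k\le e\,k!$, and $\mathbb E\cosh(\theta W_i)\le e^{3\theta^2}$ for $0\le\theta\le0.3$. The quantity $A$ is at most twice the supremum of $|\int_I W\,d(Q-P)|$ over left half-lines. We symmetrize with random signs $\sigma_i$ and apply Lévy's maximal inequality conditionally on the data:
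$$\mathbb Ee^{\theta nA/4}\le\mathbb E\exp\Big(\theta\sup_y\Big|\sum_{i:z_i\le y}\sigma_iW_i\Big|\Big)\le4\big(\mathbb E\cosh(\theta W_1)\big)^n\le4e^{3n\theta^2}.$$
For $y\le1$, choosing $\theta=y/72$ gives $\mathbb P(3A>y)\le4e^{-ny^2/1728}$. Add the reflected bound. The case $y>1$ is trivial. ∎

### B.2 Proof of Theorem 3.3

Put $\zeta(p)=\epsilon\sqrt p+L\tau$. We show that $|\hat P(I)-P(I)|\le C\zeta(P(I))$.

Outside the range of the data, $\hat P$ and $Q$ both vanish. For any two knots $a<b$, Lemma A.1(c) gives $Q(a,b)\le\hat P[a,b]\le Q[a,b]$. The claim therefore holds for intervals of these two kinds. Every interval splits into at most three such parts and at most two parts lying between consecutive knots. So assume $I\subset[a,b]$, where $a,b$ are consecutive knots.

*Excess mass.* In Lemma B.1, let $p=P[a,y]$ and note that $\lambda\le L$. For $0\le s<\lambda$, the set $\{z\in[a,y]:g(z)>s\}$ is an interval of $P$-mass $F(y)e^{-s}-F(a)\le pe^{-s}$. Hence
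$$(\hat P-P)[a,y]\le\frac{2+\lambda}\lambda\int_0^\lambda\big(\epsilon\sqrt p\,e^{-s/2}+\tau\big)ds\le4\zeta(p).$$
Among subintervals of $[a,z^\circ]$ with a given $P$-mass, the one starting at $a$ has the largest $\hat P$-mass. The reflected argument applies to $[z^\circ,b]$. Therefore $(\hat P-P)(I)\le8\zeta(P(I))$.

*Missing mass.* Now let $p=P[a,b]$, and let $\nu$ be $P$ conditioned on $[a,b]$. The function $\psi=1-\hat f/f$ is concave there, so $\{\psi<0\}$ consists of at most two intervals. The excess bound and $|(\hat P-P)[a,b]|\le\zeta(p)$ give
$$\|\psi\|_{L^1(\nu)}\le C\zeta(p)/p.$$
Choose $y_1<y_2<y_3$ in the first, third and fifth quintiles of $\nu$, with $|\psi(y_i)|\le5\|\psi\|_{L^1(\nu)}$. Let $\sigma^2$ be the variance of $\nu$. By Lemma A.3, these points are at least $\sigma/5$ apart. Concavity then gives
$$\psi(z)\le C\|\psi\|_{L^1(\nu)}\big(1+|z-y_2|/\sigma\big)\quad\text{on }[a,b].$$
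By Chebyshev's inequality, $y_2$ is within $2\sigma$ of the mean of $\nu$. Thus $\|\psi_+\|_{L^2(\nu)}\le C\|\psi\|_{L^1(\nu)}$. By Cauchy–Schwarz,
$$(P-\hat P)(I)\le p\sqrt{\nu(I)}\,\|\psi_+\|_{L^2(\nu)}\le C\zeta(p)\sqrt{P(I)/p}\le C\zeta(P(I)).\qquad∎$$

## C Omitted Proofs from Section 4

Write $\bar F=1-F$, $f_{\max}=\max f$ and $y_1=1/(4f_{\max})$. For $y\ge0$, define
$$\operatorname{osc}(y)=\sup_{|a-b|\le y}|f(a)-f(b)|,\qquad\omega(y)=\min\{1,\,y\operatorname{osc}(y)\},$$
$$\chi(y)=\sup_b\max\Big\{\big(\sqrt{F(b+y)}-\sqrt{F(b)}\big)^2,\ \big(\sqrt{\bar F(b)}-\sqrt{\bar F(b+y)}\big)^2\Big\}.$$
The function $\operatorname{osc}$ is nondecreasing and subadditive, so $\omega(y+y')\le4\omega(y)+4\omega(y')$. At distance $2/f_{\max}$ from a mode, the density is at most $f_{\max}/2$. Subadditivity therefore gives
$$\omega(y)=y\operatorname{osc}(y)\ge f_{\max}^2y^2/6\ \text{ for }y\le y_1,\qquad\omega(y)\ge c\ \text{ for }y\ge y_1.\tag{1}$$

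The next lemma says that $\omega$ bounds the cost of a shift, and that a costly shift can be detected on a half-line.

**Lemma C.1.** *(a) $\omega(y)\le C\chi(y)$ for all $y\ge0$.*

*(b) If $|v|\le1$ and $b,b+y\le v$, then $r(b+y;v)\le2r(b;v)+C\omega(|y|)$.*

*Proof.* (a) Let $\ell$ be the length of $\{f\ge f_{\max}/2\}$. By log-concavity, $\{f\ge2^{-j}f_{\max}\}$ has length at most $j\ell$. Hence $1\le f_{\max}\ell\sum_{j\ge1}j2^{-j}$, which gives $\ell\ge2y_1$. Some interval of length $y_1$ thus has mass at least $1/8$, so $\chi(y_1)\ge c$. Since $\chi$ is nondecreasing, we may assume $y\le y_1$.

By reflection, it suffices to bound $D=f(a)-f(b)>0$ for $a<b\le a+y$. Moving $a$ to a mode if necessary, assume that $f$ is nonincreasing on $[a,\infty)$. Then $f(a+jy)\le f(a)(1-D/f(a))^j$, so $\bar F(a)\le yf(a)^2/D$.

The interval $\{f\ge f(a)/2\}$ contains $a$ and has length at least $2y$. It therefore contains $[a-y,a]$ or $[a,a+y]$, and that subinterval has mass $p\ge yf(a)/2$. Consequently
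$$\chi(y)\ge\frac{p^2}{4(p+\bar F(a))}\ge\frac{yD}{24}.$$

(b) We may assume $F(v)>0$. Bids at most $v$ have regret at most $Mq\le8$, so (1) handles $|y|\ge y_1$. If $v-b\ge3M$, Proposition 2.2 gives $u(b;v)\le3e^{-2}Mq$, and then $2r(b;v)\ge Mq$.

In the remaining case, $v-b\le24$. Using $r(b-y;v)\ge0$,
$$\begin{aligned}r(b+y;v)-2r(b;v)&\le-(v-b)\big[F(b+y)-2F(b)+F(b-y)\big]+y\big[F(b+y)-F(b-y)\big]\\&\le24\,\omega(|y|)+2f_{\max}y^2 .\end{aligned}$$
Since $P[-2,2]\ge1/2$, we have $f_{\max}\ge1/8$. Now apply (1). ∎

**Lemma C.2.** *Let $Y=(\alpha_0-\hat\alpha)\cdot x$ for a fresh context $x$. With probability at least $1-T^{-2}$ over $\hat\alpha$, there is $\theta\in\mathbb R$ such that*
$$\mathbb E_x\,\omega(|Y-\theta|)+\sup_b\big|\mathbb E_xF(b-Y)-F(b-\theta)\big|\le Cd\log^2T/n .$$

*Proof.* Apply Lemma A.2 to intersections of two halfspaces in $\mathbb R^{d+1}$, a class of VC dimension $O(d)$. With the stated probability, $\mathcal L$ is uniformly within $C\xi$ of its population version, where $\xi^2=d\log T/n$. That version vanishes at $\alpha_0$, so it is at most $C\xi$ at $\hat\alpha$. Thus, for all half-lines $I$ and halfspaces $S$ of positive probability,
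$$\Big|\sqrt{\mathbb P(z+Y\in I\mid x\in S)}-\sqrt{\mathbb P(z+Y\in I)}\Big|\le C\xi/\sqrt{\mathbb P(x\in S)}.\tag{2}$$

Let $\theta_0$ be a median of $Y$, and put $\Delta=Y-\theta_0$. Fix $y>0$. The event $z+\Delta\le b$ has probability at least $F(b)$ given $\Delta\le0$, and at most $F(b-y)$ given $\Delta\ge y$. Apply (2) with these two halfspaces, both to this event and to its complement. This gives $\chi(y)\mathbb P(\Delta\ge y)\le C\xi^2$. The same bound holds for $\Delta\le-y$.

By Lemma C.1(a), it follows that $\mathbb P(\omega(|\Delta|)>s)\le C\xi^2/s$ for $s>0$. Integrating over $s\le1$ gives
$$\bar\omega:=\mathbb E\,\omega(|\Delta|)\le C\xi^2\log T .$$

Put $\Delta'=\Delta\,\mathbb I\{|\Delta|\le y_1\}$ and $\theta_1=\mathbb E\Delta'$. Then
$$\bar\omega\ge\operatorname{osc}(|\theta_1|/2)\ \mathbb E\big[|\Delta'|\,\mathbb I\{|\Delta'|\ge|\theta_1|/2\}\big]\ge\omega(|\theta_1|)/4 .$$
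By the definition of $\operatorname{osc}$ and by (1), for every $b$,
$$|F(b-\Delta)-F(b)+\Delta'f(b)|\le C\omega(|\Delta|),\qquad|F(b-\theta_1)-F(b)+\theta_1f(b)|\le\omega(|\theta_1|).$$
Taking expectations and subtracting cancels the linear terms. Both claims follow with $\theta=\theta_0+\theta_1$. ∎

### C.1 Proof of Theorem 4.1

The algorithm never bids above the value, so each round costs at most $8$. Episodes with $n<4J$ cost $O(d\log^2T)$ in total. Fix any other episode. We work on the events of Lemma C.2 and of Lemma A.2 for intervals. Their failure contributes $O(1)$ to the total regret.

Let $P_\theta$ be the law of $z+\theta$. Given $\hat\alpha$, the residuals in Step 2 are i.i.d. and almost surely distinct, with distribution function $\mathbb E_xF(\cdot-Y)$. By the two lemmas, their empirical measure is $(\epsilon_0,\tau_0)$-close to $P_\theta$, where
$$\epsilon_0^2=C\log T/n,\qquad\tau_0=Cd\log^2T/n\ge\epsilon_0^2 .$$
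Choose $C_0$ so that $J\ge3n\tau_0$. A half-line of $P_\theta$-mass at most $\tau_0$ contains at most $3n\tau_0$ residuals. Every retained residual therefore lies between the quantiles $\tau_0$ and $1-\tau_0$ of $P_\theta$. Trimming changes each empirical probability by at most $2J/n$.

Apply Theorem 3.3 with $L=\log T$. It shows that the law of $\hat f_0=\hat f(\cdot+\theta)$ is $(\epsilon,\tau)$-close to $P$, with
$$\epsilon^2=C\log T/n,\qquad\tau=Cd\log^3T/n\ge\epsilon^2.$$

At context $x$, write $v=v(x)$. The bid, net of $\alpha_0\cdot x$, equals $b_{\hat f_0}(v+Y-\theta)-(Y-\theta)$. By Proposition 2.2, this is within $|Y-\theta|$ of $b_{\hat f_0}(v)$. Lemmas C.1(b) and C.2 bound the expected regret of a round by
$$2\,\mathbb E_x\,r\big(b_{\hat f_0}(v);v\big)+C\tau.\tag{3}$$
If $\epsilon^2>c_0$, the episode has only $O(\log T)$ rounds. Otherwise Theorem 5.1 bounds (3) by $C\log T\cdot R_N^*(f)/N+C\tau$, where $N\asymp n/\log T$ and $N\le T$. Multiply by the episode length $4n$ and sum over the $O(\log T)$ episodes. ∎

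### C.2 Proof of Corollary 4.2

We bound $r=r(b_{\hat f_0}(v);v)$ in (3), using Lemma D.1 below with $K=1$. Either $r\le C\tau$, or parts (a) and (b) of that lemma give
$$r\le Cq\eta^2,\qquad r\le C\epsilon^2/\eta,\qquad q\eta^2H\le C\epsilon^2.$$

1. The first two bounds imply $r\le C\epsilon^{4/3}$.
2. Part (d) of the lemma gives $\eta\le C\Gamma H^2$. Hence $q^2\eta^5\le C\Gamma\epsilon^4$ and $r\le C\Gamma^{2/5}\epsilon^{8/5}$.
3. Let $a$ be the center of the Laplace density. Part (d) forces $|b^*-a|\le H$, so $r\le\min\{8,C\epsilon^2/|b^*-a|\}$. The inverse of $b_f$ is $b\mapsto b+F(b)/f(b)$, which is Lipschitz on $(-\infty,1]$. Thus $b^*$ has a bounded density, and the last bound has expectation $O(\epsilon^2\log T)$.

Summing (3) over all rounds gives the three claims. ∎

## D Omitted Proofs from Section 5

Use the notation $b^*,q,M$ of Proposition 2.2, and put
$$\kappa(z)=\log\frac{(v-z)f(z)}{F(z)}.$$
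Then $\partial_zu(z;v)=F(z)(e^{\kappa(z)}-1)$ for $z<v$ in the interior of the support.

**Lemma D.1.** *For every $K\ge1$ there is $\Lambda=\Lambda(K)$ with the following property. Let $\hat f$ be a log-concave density whose law is $(\epsilon,\tau)$-close to $P$, with $0<\epsilon^2\le\tau$. Suppose $F(v)>0$ and $r:=r(b_{\hat f}(v);v)\ge\Lambda M\tau$. Then there are $\eta,H>0$ and an interval $B\subset[b^*-H,b^*]$ such that:*

*(a) $qH/M\asymp\epsilon^2/\eta^2$, $\ \epsilon\le\eta\le K^{-2}$, and $H/M\le K^{-2}$;*

*(b) $r\asymp q\eta|B|$ and $|B|\le CM\eta$, and on $B$ we have $\kappa\asymp\eta$ and $F\ge q/2$;*

*(c) $f\le2q/M$ on $[b^*-KH,b^*+KH]$, and $f\ge q/(2M)$ on $[b^*-KH,b^*]$;*

*(d) $2\phi(b^*)-\phi(b^*-H)-\phi(b^*+H)\ge c\eta$, where the left side may be $+\infty$.*

*The implied constants do not depend on $K$.*

*Proof.* The statement is invariant under increasing affine maps, so assume $b^*=0$ and $v=M=1$. Write $\hat b=b_{\hat f}(1)$, $\epsilon_q=\epsilon/\sqrt q$ and $\tau_q=\tau/q$. The notation $o(\cdot)$ refers to $\Lambda\to\infty$ with $K$ fixed, uniformly in everything else. Since $r\le q$,
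$$\epsilon_q^2\le\tau_q\le r/(\Lambda q)=o(1).$$

For $z<1$, define
$$\gamma(z)=\frac1{1-z}-\frac{F(z)}q=\frac{r(z;1)}{q(1-z)},\qquad k(z)=\log\frac{(1-z)^2f(z)}q .$$
The function $k$ is concave, and $\gamma'=(1-e^k)/(1-z)^2$ almost everywhere. By Proposition 2.2, $F(z)\le qe^z$. Hence $\gamma$ is positive except at $0$, and
$$\gamma(z)\ge cz^2\quad\text{for }|z|\le1/2.\tag{4}$$
So $k$ takes positive values just to the left of $0$ and negative values just to the right. Also $\gamma\to0$ at $-\infty$. It follows that $\{k\ge0\}$ is an interval $[z_0,0]$, and that $k$ is nonincreasing on $[0,1)$. Since $\gamma$ increases on $(-\infty,z_0]$, (4) gives:
$$\text{if }z\in[-\tfrac12,0]\text{ and }\gamma(z)=o(1),\text{ then }k\ge0\text{ on }[z,0].\tag{5}$$

*Step 1: the fit is inaccurate between the two bids.* We have $|\hat F(0)-q|\le q(\epsilon_q+\tau_q)$. For each fixed $z\ne0$ with $|z|\le1/2$,
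$$(1-z)\hat F(z)\le q\big((1-z)e^z+o(1)\big)<\hat F(0).$$
The fitted utility is unimodal, so $\hat b=o(1)$. Put $\rho=\gamma(\hat b)\asymp r/q$. Then $\epsilon_q^2\le\tau_q=o(\rho)$, and $|\hat b|\le C\sqrt\rho$ by (4).

Let $I$ be the interval between $0$ and $\hat b$. The optimality of $\hat b$ and the definition of $\rho$ give
$$\hat F(\hat b)-\hat F(0)\ge\frac{\hat F(0)\,\hat b}{1-\hat b},\qquad F(\hat b)-F(0)=\frac{q\,\hat b}{1-\hat b}-q\rho .$$
Therefore $P(I)\le q(2|\hat b|+\rho)$ and
$$|\hat P(I)-P(I)|\ge q\rho-2q(\epsilon_q+\tau_q)|\hat b|\ge q\rho/2 .$$
Closeness now gives $\rho/2\le\epsilon_q(2|\hat b|+\rho)^{1/2}+\tau_q$. Absorbing the terms that are $o(\rho)$, we obtain
$$\rho^2\le C\epsilon_q^2|\hat b|,\qquad\rho/|\hat b|=o(1),\qquad|\hat P(I)-P(I)|\ge\frac{\rho}{6|\hat b|}P(I).\tag{6}$$

*Step 2: an equally costly underbid.* Choose $w\in(0,1/2)$ with $\gamma(-w)=\rho$. If $\hat b<0$, take $w=|\hat b|$. Otherwise take the smallest such $w$. We claim that $w\ge c|\hat b|$.

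To see this, suppose $\hat b>0$. Then $\rho\ge(\hat b/2)(1-e^{k(\hat b/2)})$, so (6) gives $k(\hat b/2)\ge-C\rho/\hat b$. In particular, $0$ is interior to the support, and $k(0)=0$. For $0\le y\le\hat b/2$, concavity gives $k(-y)\le-k(y)\le C\rho/\hat b$. Hence $\gamma(-y)\le Cy\rho/\hat b$ for these $y$, which proves the claim.

Put $\eta=\rho/w$. From (4) and (6),
$$\eta\le C\rho/|\hat b|=o(1),\qquad w\le C\eta,\qquad\eta^2\ge c\rho,\qquad\eta^2w\le C\epsilon_q^2.\tag{7}$$
By (5), $k$ is nonnegative on $[-w,0]$. Moreover, the average of $e^k-1$ there is $\asymp\eta$. A nonnegative concave function on an interval is at most twice its average, and on the middle half it is at least a quarter of its maximum. Thus $k\le C\eta$ on $[-w,0]$, and $k\asymp\eta$ on $B=[-3w/4,-w/4]$.

On $B$, we have $\kappa(z)=k(z)+\log(q/u(z;1))$, and the last term lies in $[0,C\rho]$. Since $\rho=o(\eta)$, this proves (b).

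*Step 3: the window.* Put $H=A\epsilon_q^2/\eta^2$, where $A$ is a large absolute constant. By (7),
$$H\ge3\max\{w,|\hat b|\},\qquad H=o(1),\qquad\eta H/w=A\epsilon_q^2/\rho=o(1).$$
Together with (7), this proves (a).

Since $k(0)\ge0$, concavity gives $k(z)\le k(-w)|z|/w=o(1)$ on $[-KH,-w]$. Hence $\gamma(-KH)=o(1)$, and (5) gives $k\ge0$ on $[-KH,0]$. So $f=q(1+o(1))$ there. Since $k<0$ on $(0,1)$, this proves (c).

*Step 4: curvature.* Suppose the left side of (d) is at most $\eta/\sqrt A$. Let $l$ be the chord of $\phi$ on $[-H,H]$. On this interval, $0\le\phi-l\le\eta/\sqrt A$ and $f=q(1+o(1))$. Every subinterval $I'$ of length $H/6$ then satisfies
$$\big|\hat P(I')/P(I')-1\big|\le C\big(\epsilon_q/\sqrt H+\tau_q/H\big)\le C\eta/\sqrt A .$$
Put $\delta=C\eta/\sqrt A$ with a suitable $C$. In each such subinterval, the concave function $\log\hat f-l$ takes a value at least $-\delta$ and a value at most $\delta$.

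Using the two outermost subintervals, we see that $\log\hat f-l\ge-\delta$ on $[-5H/6,5H/6]$. Now extrapolate from $-5H/6$ through a point of $[-2H/3,-H/2]$ where this function is at most $\delta$. This gives $\log\hat f-l\le13\delta$ on $[-H/3,H/3]$.

Since $I\subset[-H/3,H/3]$, it follows from (7) that $|\log\hat f-\phi|\le C\rho/(|\hat b|\sqrt A)$ on $I$. For large $A$, this contradicts the last inequality in (6). Hence (d) holds. ∎

### D.1 Proof of Theorem 5.1

We fix absolute constants in the following order. First choose $D$ so that $\kappa\le D\eta/16$ on $B$ in Lemma D.1(b). Then choose a sufficiently large integer $K$, and finally put $\Lambda=\Lambda(K)$.

Write $r(v)=r(b_{\hat f}(v);v)$. Call $\mathbb E_x[r(v(x))\,\mathbb I\{v(x)\in\mathcal V\}]$ the *weight* of a set $\mathcal V$ of values.

*Selecting values.* Values with $r(v)<8\Lambda\tau$ have weight at most $8\Lambda\tau$. Lemma D.1 applies to all other values, and we may assume that there are some. Split them into $O(\log(2/\epsilon))$ classes according to the dyadic range $[\eta_0,2\eta_0)$ containing $\eta$. Keep the heaviest class, and put $\mu=\epsilon^2/\eta_0^2$.

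Divide $[0,1]$ into consecutive cells of length $\mu$, and assign each value to the cell containing its $q$. Keep the heaviest residue class of cells modulo $K^2$. The retained values have weight at least
$$\frac{c}{K^2\log(2/\epsilon)}\big(\mathbb E_xr(v(x))-8\Lambda\tau\big).\tag{8}$$

Consider two values in one cell, with optimal bids $b\le b'$ and window lengths $H,H'$. Then $P[b,b']\le\mu$. By (a) and (c), $P[b'-yH',b']\ge cy\mu$ for $0\le y\le K$. For large $K$, it follows that $b'-b\le CH'$. Applying (c) to both values at the point $b$ then gives $H\asymp\mu/f(b)\asymp H'$.

Choose one value from each occupied retained cell $j$, with optimal bid $b_j$ and window length $H_j$. Put $S_j=[b_j-KH_j,b_j+KH_j]$. For large $K$, the middle half of $S_j$ contains the interval $B$ of every value in cell $j$. Also $P(S_j)\le CK\mu$, while the numbers $F(b_j)$ are at least $(K^2-1)\mu$ apart. Thus the $S_j$ are disjoint.

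*Constructing dents.* If $f$ vanishes at the right endpoint of $S_j$, put
$$\psi_j(z)=D\eta_0\,(z-b_j+KH_j)_+/(KH_j).$$
Otherwise let $l_j$ be the chord of $\phi$ over $S_j$, extended linearly. By (d) and concavity, $(\phi-l_j)(b_j)\ge cK\eta_0\ge D\eta_0$. Put $\psi_j=\theta_j(\phi-l_j)_+$, where $\theta_j\in(0,1]$ is chosen so that $\psi_j(b_j)=D\eta_0$.

In both cases $\phi-\psi_j$ is concave. In the second case this holds because it equals $(1-\theta_j)\phi+\theta_j\min\{\phi,l_j\}$. On the support of $f$, the function $\psi_j$ vanishes outside $S_j$, lies in $[0,2D\eta_0]$, and is at least $D\eta_0/2$ on the middle half of $S_j$. In particular,
$$\int f\,(1-e^{-\psi_j/2})^2\le D^2\eta_0^2P(S_j)\le CKD^2\epsilon^2.\tag{9}$$

For a vector $\sigma$ of bits, let $g_\sigma$ be the density proportional to $f\exp(-\sum_j\sigma_j\psi_j)$. Its normalizing constant lies in $[1/2,1]$. By (9), for small $c_0$ every $g_\sigma$ belongs to $\mathcal B_N(f)$.

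Densities whose indices differ in one bit have squared Hellinger distance at most $CKD^2\epsilon^2$. Squared Hellinger distance is subadditive over products. After decreasing $c_0$, the laws of up to $N$ samples from two such densities are therefore within total variation distance $1/2$.

*The effect of one bit.* Fix a retained value in cell $j$, and let $z\in B$. At most $1+q/(K^2\mu)$ of the sets $S_i$ meet $(-\infty,z]$. By (a), $\mu\le Cq/K^2$, so these sets have total mass at most $Cq/K$. Since $F(z)\ge q/2$, the unnormalized distribution function $\tilde F_\sigma$ of $g_\sigma$ satisfies
$$0\le\log\big(F(z)/\tilde F_\sigma(z)\big)\le CD\eta_0/K\le D\eta_0/8 .$$
On $B$, the analogue of $\kappa$ for $g_\sigma$ is
$$\kappa_\sigma=\kappa-\sigma_j\psi_j+\log(F/\tilde F_\sigma).$$
This is at least $c\eta_0$ if $\sigma_j=0$, and at most $-D\eta_0/4$ if $\sigma_j=1$.

The utility under $g_\sigma$ therefore has slope at least $cq\eta_0$ throughout $B$ in the first case, and at most $-cq\eta_0$ in the second. By unimodality and (b), a bid at or below the midpoint of $B$ loses at least $c\,r(v)$ when $\sigma_j=0$. A bid above the midpoint loses at least $c\,r(v)$ when $\sigma_j=1$.

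*Averaging.* Fix any policy, and draw $\sigma$ uniformly. Consider a round $t\le N$, and condition on a context $x_t$ whose value is retained and lies in cell $j$. Condition also on all bits other than $\sigma_j$. The contexts are independent of $\sigma$, and the policy has seen fewer than $N$ noise samples. By the total variation bound, it bids on the wrong side of the midpoint with probability at least $1/4$.

Its expected regret in this round is thus at least an absolute constant times (8). Summing over the $N$ rounds and bounding the average over $\sigma$ by the supremum over $\mathcal B_N(f)$ completes the proof. ∎
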